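# The limits of output perturbation for private regression with random features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Guo made stochastic gradient descent (SGD) with random features differentially private by adding Gaussian noise to its last iterate. We determine how accurate methods of this kind can be. We consider mechanisms that publish their random seed and a predictor in the span of the features, perturbed by centered noise whose variance does not depend on the labels. Let the source exponent be $1/2<r\le1$ and the capacity exponent $0<\alpha<1$, and let $n\epsilon$ and $1/\delta\ge n$ grow polynomially in the sample size $n$. In the worst case over bounded features and unknown input distributions, the best expected excess risk is $n^{-2r/(2r+\alpha)}+(n\epsilon)^{-4r/(2r+\gamma)}$ up to a logarithm. With data-independent noise, $\gamma=3$ for estimators that are linear in the labels and $\gamma=2$ for arbitrary estimators. If the noise may depend on the inputs, these values become $2+\alpha$ and $1+\alpha$. Linearity, which costs nothing without privacy, can therefore cost a power of $n$. Retuned, the algorithm of Wang and Guo is optimal in its class up to a logarithm. For Gaussian random Fourier features on an interval, we determine its best possible risk up to constants.

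**Keywords:** learning theory, differential privacy, output perturbation, random features, lower bounds.

## §1 Introduction

Output perturbation is the simplest way to make a learning algorithm private: one trains as usual and adds noise once [8, 10]. For least squares, the usual training methods include ridge regression, gradient descent and SGD. All of them are linear in the labels, and without privacy they attain the minimax rate [4, 5, 13, 17]. This paper asks how much is lost by keeping such a method and perturbing its output, and whether the loss comes from the estimator or from the noise.

Let $\mathcal X$ be a separable metric space and $\rho$ a distribution on $\mathcal X\times[-1,1]$, with marginal $\rho_{\mathcal X}$ and regression function $f_\rho(x)=\mathbb E[y\mid x]$. The dataset $\mathcal S=(\mathbf x,\mathbf y)$ consists of $n$ independent draws from $\rho$. The excess risk of a predictor $f$ is $\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_{\mathcal X}}$.

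A *feature family* is a measurable function $\psi:\mathcal X\times\Omega\to[-1,1]$ together with a distribution $\pi$ on $\Omega$. Other bounds on $\psi$ and $y$ reduce to these by rescaling. The family defines a kernel and a random feature map [16],
$$K(x,x')=\int\psi(x,\nu)\psi(x',\nu)\,d\pi(\nu),\qquad \phi(x)=M^{-1/2}\big(\psi(x,\nu_1),\dots,\psi(x,\nu_M)\big)^\top,$$
where $\nu_1,\dots,\nu_M$ are independent with law $\pi$. Wang and Guo [19] studied the following algorithm.

> **Algorithm 1** (parameters $M$, $T$, $0<\eta\le1$, $\sigma\ge0$)
>
> 1. Draw the features and set $w_0=0$.
> 2. For $t=0,\dots,T-1$, draw $i_t$ uniformly from $\{1,\dots,n\}$ and set $w_{t+1}=w_t-\eta(\langle w_t,\phi(x_{i_t})\rangle-y_{i_t})\phi(x_{i_t})$.
> 3. Release the features and $\hat f=\langle w_T+\mathcal N(0,\sigma^2I),\phi(\cdot)\rangle$.

**Definition 1** ([9]). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if $\mathbb P(\mathcal M(\mathcal S)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(\mathcal S')\in E)+\delta$ for all events $E$ and all $\mathcal S,\mathcal S'\in(\mathcal X\times[-1,1])^n$ that differ in one entry.

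For datasets that differ in $k$ entries, iterating the definition gives
$$\mathbb P(\mathcal M(\mathcal S)\in E)\le e^{k\epsilon}\big(\mathbb P(\mathcal M(\mathcal S')\in E)+k\delta\big).\tag{1}$$

**Definition 2.** A *perturbation mechanism* draws a seed $\omega$ independently of the data and releases $(\omega,\hat f)$, where
$$\hat f=A_\omega(\mathbf x,\mathbf y)+Z$$
and both terms lie in the linear span of the functions $\psi(\cdot,\nu)$. Given $\omega$ and the data, each $Z(x)$ has mean zero and a finite standard deviation $s_\omega(\mathbf x;x)$ that does not depend on $\mathbf y$.

We call such noise *design-dependent*, and *oblivious* in the special case where $s_\omega$ does not depend on $\mathbf x$ either. The mechanism is *linear* if $A_\omega(\mathbf x,\cdot)$ is affine for all $\omega$ and $\mathbf x$.

The noise need not be Gaussian or isotropic, and a linear mechanism may depend on $\mathbf x$ in any way. With the features and the indices $i_t$ as seed, Algorithm 1 is linear with oblivious noise. The sensitivity argument of [19] fixes this seed, so it also protects the pair $(\omega,\hat f)$. A draw from the Bayesian posterior of a Gaussian linear model on the features is linear with design-dependent noise.

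We find the optimal rate, up to a logarithm, in each of the four resulting classes. Section 2 states the results and compares them with earlier work. Section 3 contains an error decomposition and technical estimates, and Section 4 contains the proofs.

## §2 Main results

Let $L$ be the integral operator of $K$ on $L^2_{\rho_{\mathcal X}}$ and let $\mathcal N(t)=\operatorname{Tr}(L(L+tI)^{-1})$. Fix $\frac12<r\le1$, $0<\alpha<1$, $R>0$, $C_0\ge2$ and $0<\beta<1$. The first two assumptions are those of [19].

**Assumption 2.1.** $f_\rho=L^rg_\rho$ for some $g_\rho$ with $\|g_\rho\|_\rho\le R$.

**Assumption 2.2.** $\mathcal N(t)\le C_0t^{-\alpha}$ for all $t>0$.

**Assumption 2.3.** $n^{\beta-1}\le\epsilon\le1$ and $n^{-1/\beta}\le\delta\le n^{-1}$.

The *worst-case risk* $\mathcal R$ of a mechanism is the supremum of $\mathbb E\|\hat f-f_\rho\|_\rho^2$ over all $\rho$ that satisfy Assumptions 2.1 and 2.2. We call these distributions *admissible*. Throughout, Assumption 2.3 holds and $n\ge n_0$. The threshold $n_0$ and the constants in $\lesssim$, $\gtrsim$, $\asymp$ depend only on $r,\alpha,R,C_0,\beta$. We write $m=n\epsilon$.

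**Example 2.1** (Coordinate features). Let $\mathcal X=[-1,1]^{2d}$ and $\psi_d(x,\nu)=x_\nu$, with $\nu$ uniform on $\{1,\dots,2d\}$. Then $K(x,x')=x\cdot x'/(2d)$, and the features span the linear functions.

**Example 2.2** (Gaussian random Fourier features [16]). Let $\mathcal X=[-1,1]$ and $\psi(x,(\xi,\vartheta))=\cos(\xi x+\vartheta)$, with $\xi$ standard normal and $\vartheta$ independent and uniform on $[0,2\pi]$. Then $K(x,x')=\frac12e^{-(x-x')^2/2}$.

Assign an exponent $\gamma$ to each class of perturbation mechanisms as follows.

| | oblivious noise | design-dependent noise |
|---|---|---|
| linear estimator | $\gamma=3$ | $\gamma=2+\alpha$ |
| arbitrary estimator | $\gamma=2$ | $\gamma=1+\alpha$ |

**Theorem 1** (Lower bounds). *For each class there is a dimension $d$, depending on $n$ and $\epsilon$, such that every $(\epsilon,\delta)$-DP mechanism of that class for the features $\psi_d$ satisfies*
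$$\mathcal R\gtrsim n^{-\frac{2r}{2r+\alpha}}+(n\epsilon)^{-\frac{4r}{2r+\gamma}}.$$
*For oblivious noise, the second term is a lower bound already for $d=1$, that is, for linear regression in the plane.*

The disjoint union of the cubes gives a single feature family, on a noncompact space, that works for all $n$.

To state the upper bounds, put
$$\lambda=\max\Big\{n^{-\frac1{2r+\alpha}},\Big(\frac{\log n}{m^2}\Big)^{\frac1{2r+\gamma}}\Big\},\qquad \sigma=\frac{24(1+B)\sqrt{\log(8/\delta)}}{\lambda m},\tag{2}$$
where $B=\lambda^{-1/2}$ in the linear classes and $B=\sqrt2R$ in the other two. Define
$$\hat C=\frac1n\sum_i\phi(x_i)\phi(x_i)^\top,\qquad H=\hat C+\lambda I,$$
$$v_B=\arg\min_{\|w\|\le B}\ \frac1n\sum_i(\langle w,\phi(x_i)\rangle-y_i)^2+\lambda\|w\|^2 .$$
Comparison with $w=0$ shows that the constraint is redundant when $B=\lambda^{-1/2}$. In that case $v_B$ is the ridge estimator, which is linear.

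**Theorem 2** (Upper bounds). *Take any feature family and any $M\ge\lambda^{-1-\alpha(2r-1)}$. Let $\hat f=\langle w,\phi(\cdot)\rangle$, where*

- *for $\gamma=3$, $w\sim\mathcal N(w_T,\sigma^2I)$ as in Algorithm 1, with $T=\lceil n/\lambda\rceil$ and $\eta=1/(\lambda T)$;*
- *for $\gamma=2$, $w\sim\mathcal N(v_B,\sigma^2I)$;*
- *for $\gamma=2+\alpha$ and $\gamma=1+\alpha$, $w\sim\mathcal N(v_B,\sigma^2\lambda H^{-1})$.*

*Each of these is an $(\epsilon,\delta)$-DP perturbation mechanism of the corresponding class, and*
$$\mathcal R\lesssim n^{-\frac{2r}{2r+\alpha}}+\Big(\frac{\log n}{n^2\epsilon^2}\Big)^{\frac{2r}{2r+\gamma}}.$$

One might hope that Algorithm 1 does better for a standard kernel, or that hiding the indices $i_t$ permits less noise. For Example 2.2, neither helps.

**Theorem 3** (Algorithm 1 with the Gaussian kernel). *Use the features of Example 2.2 and keep the indices $i_t$ secret. Over all deterministic choices of $M$, $T$, $\eta\le1$ and $\sigma$ for which Algorithm 1 is $(\epsilon,\delta)$-DP,*
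$$\inf\mathcal R\asymp\Big(\frac{\log n}{n^2\epsilon^2}\Big)^{\frac{2r}{2r+3}}.$$

Theorems 1, 2 and 3 are proved in subsections 4.1, 4.2 and 4.3.

The privacy term in the high-probability bound of [19, Theorem 1] is $\epsilon^{-2}n^{-(4r+3\alpha-4-2r\alpha)/(2r+\alpha)}$ up to logarithms. It always exceeds the non-private rate, and it tends to zero only if $\alpha>(4-4r)/(3-2r)$. Our bound for the same algorithm, which is in expectation, has no such restriction. For $r=1$, $\alpha=\frac12$ and fixed $\epsilon$, the exponent improves from $1/5$ to $4/5$. The gain comes from retuning and from removing a factor $M$ from the cost of the noise, as in [11].

For fixed $\epsilon$, Theorems 1 and 2 show that a class attains the non-private rate, up to a logarithm and uniformly over feature families, exactly when $\gamma\le2r+2\alpha$. For the class of Algorithm 1 this means $r+\alpha\ge\frac32$. Design-dependent noise relaxes the condition to $2r+\alpha\ge2$, and a nonlinear estimator relaxes it to $r+\alpha\ge1$. With both changes it always holds.

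The cost of linearity can be seen in the plane. Put most inputs at $(\sqrt\lambda,0)$ with a small label $a\sqrt\lambda$, and a fraction $\lambda$ at $(-1,1)$ with label $0$. An accurate estimator must predict about $a$ at $(0,1)$. If the rare inputs move to $(1,1)$, it must predict about $-a$. A linear estimator repeats this behavior when the small label is scaled up to $1$. The scaled data lie far outside the model but must still be protected, and on them about $n\lambda$ changes move a prediction by about $\lambda^{-1/2}$. To handle design-dependent noise, we force this in about $\lambda^{-\alpha}$ directions of the same design.

The closest work on rates is that of Lee, Park and Ahn [12]. They improve the bound of [19] by other algorithms, give upper bounds for functional perturbation, and prove lower bounds against all private algorithms. Rates of the type $\gamma=1+\alpha$ appear there, and we include that entry only as a benchmark. Arora et al. [1] perturb the constrained ridge estimator and obtain $(n\epsilon)^{-2/3}$, the endpoint $r=\frac12$ of our entry $\gamma=2$. They prove this rate optimal in the absence of a capacity condition, and their analysis relies on the constraint. Lower bounds valid for all private algorithms cannot separate the four classes. To our knowledge, the lower bounds for $\gamma=3$, $2+\alpha$ and $2$, and Theorem 3, are new.

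Private posterior sampling is studied in [20]. Maciazek [14] treats Gaussian processes with private inputs and constructs a kernel for which his generic sensitivity bound on the posterior mean is attained. That example concerns one estimator, whereas Theorem 1 bounds the risk of all linear ones. Brown et al. [3] combine a nonlinear stable estimator with design-dependent noise in finite dimension. Bombari et al. [2] compare output perturbation with other noise schedules for private gradient descent. Our Proposition 4.1 follows the coupling arguments of Chaudhuri and Hsu [7] and Chakraborty, Luo and Barber [6], and the non-private estimates follow [5, 13, 17]. The main new step is Proposition 4.2.

Theorem 1 is limited to Definition 2. It does not cover noise whose size depends on the labels, as in sufficient statistics perturbation [12]. Nor does it cover predictors outside the span of the features, or further processing of $\hat f$.

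## §3 Preliminaries

Define $S_M:\mathbb R^M\to L^2_{\rho_{\mathcal X}}$ by $S_Mw=\langle w,\phi(\cdot)\rangle$. Put $C_M=S_M^*S_M$, $L_M=S_MS_M^*$, $\mathcal N_M(\lambda)=\operatorname{Tr}(L_M(L_M+\lambda I)^{-1})$ and $\hat b=\frac1n\sum_iy_i\phi(x_i)$. We have $\|\phi(x)\|\le1$, and $L$, $L_M$, $C_M$ and $\hat C$ have trace at most one. If $\ell_1,\ell_2,\dots$ are the eigenvalues of $L$, then
$$\mathcal N(t)\le t^{-\alpha}\sum_i\ell_i^\alpha.\tag{3}$$
In particular, every marginal supported on at most two points satisfies Assumption 2.2.

### 3.1 Error decomposition

The weights in Theorem 2 have law $\mathcal N(\bar w,\sigma^2\Lambda^{-1})$, where $\bar w\in\{w_T,v_B\}$ and $\Lambda\in\{I,H/\lambda\}$. Hence
$$\mathbb E\|\hat f-f_\rho\|_\rho^2=\mathbb E\|S_M\bar w-f_\rho\|_\rho^2+\sigma^2\,\mathbb E\operatorname{Tr}(C_M\Lambda^{-1}).\tag{4}$$
Let $u=S_M^*(L_M+\lambda I)^{-1}f_\rho$ and $D=\|S_Mu-f_\rho\|_\rho^2$. Define the events
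$$G_1=\{L+\lambda I\preceq2(L_M+\lambda I)\},\qquad G=G_1\cap\{C_M+\lambda I\preceq2H\}.$$
On $G$ we have
$$\|S_M\bar w-f_\rho\|_\rho^2\le2D+4\|H^{1/2}(\bar w-u)\|^2.\tag{5}$$

### 3.2 Technical estimates

The first lemma is a standard consequence of the operator Bernstein inequality.

**Lemma 3.1** ([15, 17]). *Let $z_1,\dots,z_N$ be independent copies of a random vector $z$ in the unit ball of a separable Hilbert space. Put $\Sigma=\mathbb E\,z\otimes z$ and $\hat\Sigma=\frac1N\sum_iz_i\otimes z_i$. For $0<\lambda\le1$, the inequality $\Sigma+\lambda I\preceq2(\hat\Sigma+\lambda I)$ fails with probability at most $C\lambda^{-1}e^{-cN\lambda}$, where $c,C>0$ are absolute constants.*

**Lemma 3.2** (cf. [19]). *In Algorithm 1, $\|w_t\|^2\le\eta t$. The mean $v_t$ of $w_t$ over the indices satisfies $v_{t+1}=(I-\eta\hat C)v_t+\eta\hat b$. If two datasets differ only in entry $i$, then the runs with the same seed satisfy*
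$$\|w_T-w_T'\|\le2\eta(1+\sqrt{\eta T})\,\#\{t:i_t=i\}.$$

*Proof.* Write $z=\langle w_t,\phi(x_{i_t})\rangle$ and $y=y_{i_t}$. Since $\eta\le1$,
$$\|w_{t+1}\|^2-\|w_t\|^2\le-2\eta(z-y)z+\eta(z-y)^2=\eta(y^2-z^2)\le\eta.$$
The recursion for $v_t$ holds because $i_t$ is independent of $w_t$. Each matrix $I-\eta\phi(x)\phi(x)^\top$ has norm at most one, so a step with $i_t\ne i$ does not increase the distance between the runs. A step with $i_t=i$ moves each run by at most $\eta(1+\sqrt{\eta T})$. □

**Lemma 3.3.** *Let $\ell=\log(8/\delta)$ and let $\Lambda,\Lambda'$ be positive definite. Suppose that $E=\Lambda^{-1/2}\Lambda'\Lambda^{-1/2}-I$ is a difference of two positive semidefinite matrices, each of rank at most one and norm at most $\theta\le\epsilon/(2+2\ell)$. Suppose also that $\|\Lambda^{1/2}(v-v')\|\le\sigma\epsilon/(6\sqrt\ell)$. Then $P=\mathcal N(v,\sigma^2\Lambda^{-1})$ and $P'=\mathcal N(v',\sigma^2\Lambda'^{-1})$ satisfy $P(F)\le e^\epsilon P'(F)+\delta/2$ for all events $F$.*

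*Proof.* Put $z=\Lambda^{1/2}(v-v')/\sigma$ and let $U$ be a standard Gaussian vector. At the point $v+\sigma\Lambda^{-1/2}U$,
$$\log\frac{dP}{dP'}=-\tfrac12\log\det(I+E)+\tfrac12U^\top EU+U^\top(I+E)z+\tfrac12z^\top(I+E)z.$$
The matrix $E$ has at most one positive and one negative eigenvalue, both of size at most $\theta\le\frac12$. So the first term is at most $\theta$ and the last is at most $\frac34\|z\|^2$. Outside an event of probability $3e^{-\ell}\le\delta/2$, the second term is at most $\theta\ell$ and the third is at most $\frac32\|z\|\sqrt{2\ell}$. These four bounds sum to at most $\epsilon$. □

Conversely, privacy forces the estimator to be stable on the scale of the noise, whatever the noise distribution.

**Lemma 3.4.** *Consider an $(\epsilon,\delta)$-DP perturbation mechanism, a point $x$, and datasets $\mathcal S,\mathcal S'$ that differ in $k\le\lceil1/\epsilon\rceil$ entries. With probability at least $1-12k\delta$ over $\omega$,*
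$$|A_\omega(\mathcal S)(x)-A_\omega(\mathcal S')(x)|\le5s_\omega(\mathbf x;x)+5s_\omega(\mathbf x';x).\tag{6}$$

*Proof.* Let $\mathcal B$ be the set of seeds that violate (6). Consider the set of outputs $(\omega,f)$ with $\omega\in\mathcal B$ and $|f(x)-A_\omega(\mathcal S)(x)|\le5s_\omega(\mathbf x;x)$. By Chebyshev's inequality, its probability is at least $\frac{24}{25}\mathbb P(\mathcal B)$ under $\mathcal S$ and at most $\frac1{25}\mathbb P(\mathcal B)$ under $\mathcal S'$. Since $k\epsilon\le2$, (1) gives $\mathbb P(\mathcal B)\le25e^2k\delta/(24-e^2)\le12k\delta$. □

We now construct the hard marginals. Let $d$ be a power of $4$, possibly $1$. There are orthogonal bases $(h_j)$ and $(h_i')$ of $\mathbb R^d$ with entries $\pm1$ such that
$$\chi_{ij}:=h_i'\cdot h_j/\sqrt d\in\{-1,1\}\quad\text{for all }i,j.$$
This is the classical construction of real mutually unbiased bases. For $d=4$, let the $h_j$ be $(1,1,1,1)$, $(1,1,-1,-1)$, $(1,-1,1,-1)$, $(1,-1,-1,1)$, and let the $h_i'$ be the four sign vectors with exactly one entry $-1$. For larger $d$, take tensor products. Parseval's identity gives $\sum_i\chi_{ij}\chi_{ij'}=d\,\mathbf 1_{j=j'}$.

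Let $\lambda>0$ satisfy $2d\le\lambda^{-\alpha}$, so that $\lambda d\le\frac12$. Define points of $[-1,1]^{2d}$ by
$$p_j=(h_j,0),\qquad q_j=(0,h_j),\qquad b_i=(\sqrt{\lambda d}\,h_i',0)=\sqrt\lambda\sum_j\chi_{ij}p_j.$$
For $\theta\in[0,1]^d$, let $\mu_\theta$ put mass $\lambda\theta_j$ at $q_j+p_j$, mass $\lambda(1-\theta_j)$ at $q_j-p_j$, and mass $(1-\lambda d)/d$ at each $b_i$. Set
$$a=\min\{1,R/12\}\,\lambda^{r-1/2}\le1.$$

**Lemma 3.5.** *Use the features $\psi_d$ and let $\rho_{\mathcal X}=\mu_\theta$. Every linear function $f$ satisfies*
$$\|f\|_\rho^2\ge\frac\lambda6\sum_jf(q_j)^2.\tag{7}$$
*If $f_\rho$ is linear and $\|f_\rho\|_\rho^2\le\lambda a^2$, then $\rho$ is admissible.*

*Proof.* A linear function is determined by the numbers $P_j=f(p_j)$ and $Q_j=f(q_j)$, which can be prescribed freely. Its squared norm in the reproducing kernel Hilbert space is $2\sum_j(P_j^2+Q_j^2)$, and
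$$\|f\|_\rho^2=\lambda\sum_j\big[(2-\lambda d)P_j^2+2(2\theta_j-1)P_jQ_j+Q_j^2\big].$$
Each quadratic form in brackets has determinant at least $\frac12$ and trace at most $3$, so its eigenvalues lie in $[\frac16,3]$. This proves (7).

It also shows that $L$ has exactly $2d$ nonzero eigenvalues, all in $[\lambda/12,3\lambda/2]$, and that its range consists of the linear functions. Assumption 2.2 follows from (3), because $2d(3\lambda/2)^\alpha\le\frac32$. Assumption 2.1 follows from $\|L^{-r}f_\rho\|_\rho\le12\lambda^{-r}\sqrt\lambda\,a\le R$. □

## §4 Proof of main results

### 4.1 Lower bounds for perturbation mechanisms

Fix an $(\epsilon,\delta)$-DP perturbation mechanism for $\psi_d$. Take $\lambda$ and $a$ as in Lemma 3.5, with $\lambda\le1/100$ and $m\lambda a\ge1$. Put $k=\lceil1/\epsilon\rceil$, $A_j(\mathcal S)=A_\omega(\mathcal S)(q_j)$ and $s_j(\mathbf x)=s_\omega(\mathbf x;q_j)$. By (7), each admissible distribution described in Lemma 3.5 satisfies
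$$\sum_j\mathbb E\big[(A_j(\mathcal S)-f_\rho(q_j))^2+s_j(\mathbf x)^2\big]\le6\mathcal R/\lambda.\tag{8}$$
In the next two propositions we assume that the mechanism is accurate:
$$\mathcal R\le10^{-4}\lambda a^2.\tag{9}$$
By (8) and Markov's inequality, for each $j$ a sample from such a distribution then satisfies
$$|A_j(\mathcal S)-f_\rho(q_j)|\le a/4\quad\text{and}\quad s_j(\mathbf x)\le a/4\tag{10}$$
with probability at least $0.99$. Both statements remain true when $\theta$ is random.

Let $\Pi$ be the law of $\mathbf x$ obtained by drawing $\theta$ uniformly from $[0,1]^d$ and then $\mathbf x\sim\mu_\theta^{\otimes n}$. Define $V_j=\mathbb E\,s_j(\mathbf x)^2$, the expectation being over $\omega$ and $\mathbf x\sim\Pi$.

**Proposition 4.1.** *Under (9), $V_j\gtrsim\lambda^{-2}m^{-2}$ for every $j$.*

*Proof.* Let $f$ be the linear function with $Q_j=a$ and all other coordinates zero. It equals $a$ at $q_j\pm p_j$ and vanishes on the rest of the support, so $\|f\|_\rho^2=\lambda a^2$. Draw $\mathbf x\sim\Pi$ and independent labels $y_i\in\{0,1\}$ with mean $f(x_i)$. Applying (10) to $(\mathbf x,\mathbf y)$ and $(\mathbf x,\mathbf 0)$, we get $A_j(\mathbf x,\mathbf y)-A_j(\mathbf x,\mathbf 0)\ge a/2$ with probability at least $0.98$.

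The number $N$ of nonzero labels has mean $n\lambda a$, so $N\le10n\lambda a$ with probability at least $0.9$. Join the two datasets by $\lceil N/k\rceil$ steps that each change at most $k$ labels. This path is independent of $\omega$. By Lemma 3.4, inequality (6) at $q_j$ holds on every step except with probability $12\delta\,\mathbb EN\le12\lambda$.

The inputs are the same along the path. Hence, with probability at least $\frac12$,
$$a/2\le10s_j(\mathbf x)(\epsilon N+1)\le110\,m\lambda a\,s_j(\mathbf x).\qquad\square$$

For linear mechanisms we use a path that changes the inputs. The noise may now vary along the path, so we arrange that a uniformly chosen point of the path has law $\Pi$.

**Proposition 4.2.** *If the mechanism is linear, then under (9), $V_j\gtrsim\lambda^{-3}m^{-2}$ for every $j$.*

*Proof.* **Step 1: the path.** Draw $\mathbf x\sim\Pi$. Let $N\sim\mathrm{Bin}(n,\lambda)$ be the number of its entries in $\{q_j+p_j,q_j-p_j\}$, and order these positions uniformly at random. For $0\le l\le N$, define $\mathbf x^{(l)}$ by placing $q_j+p_j$ in the first $l$ of them and $q_j-p_j$ in the others. The remaining entries are unchanged.

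Then $\mathbf x^{(0)}$ and $\mathbf x^{(N)}$ are distributed as samples from $\mu_\theta$ with $\theta_j=0$ and $\theta_j=1$ respectively, the other coordinates of $\theta$ being uniform.

Under $\Pi$, condition on these $N$ positions and on all other entries. This leaves $\theta_j$ uniform, so a given pattern with $l$ plus signs has conditional probability
$$\int_0^1t^l(1-t)^{N-l}\,dt=\frac1{N+1}\binom Nl^{-1}.$$
Consequently, if $J$ is uniform on $\{0,\dots,N\}$, then
$$\mathbf x^{(J)}\sim\Pi.\tag{11}$$

**Step 2: the endpoints.** Define $\mathbf y$ by giving the label $\chi_{ij}$ to each input equal to $b_i$, and the label $0$ to all other inputs. This vector is the same for every $l$. Put $t=a\sqrt\lambda\le1$.

Let $f^\pm$ be the linear function with $P_j=a$, $Q_j=\pm a$ and all other coordinates zero. Both functions take the value $t\chi_{ij}$ at $b_i$, and $f^+(q_j-p_j)=f^-(q_j+p_j)=0$. Thus $(\mathbf x^{(0)},t\mathbf y)$ is a noiseless sample of $f^+$, and $(\mathbf x^{(N)},t\mathbf y)$ is a noiseless sample of $f^-$. In both cases the squared norm of the regression function is at most $\lambda a^2$, so Lemma 3.5 applies.

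With probability at least $0.96$, (10) holds for these two datasets and for $(\mathbf x^{(0)},\mathbf 0)$ and $(\mathbf x^{(N)},\mathbf 0)$. Since $A_j$ is affine in the labels,
$$A_j(\mathbf x^{(l)},\mathbf y)=t^{-1}A_j(\mathbf x^{(l)},t\mathbf y)-(t^{-1}-1)A_j(\mathbf x^{(l)},\mathbf 0).$$
On that event the right side is at least $a/(2t)$ for $l=0$ and at most $-a/(2t)$ for $l=N$. Therefore
$$A_j(\mathbf x^{(0)},\mathbf y)-A_j(\mathbf x^{(N)},\mathbf y)\ge\lambda^{-1/2}.\tag{12}$$

**Step 3: the noise along the path.** Choose a residue class modulo $k$ uniformly at random. Let $\mathcal I$ be the set of $l$ in this class with $0<l<N$, and put $W=\sum_{l\in\mathcal I}s_j(\mathbf x^{(l)})$.

Consecutive elements of $\{0\}\cup\mathcal I\cup\{N\}$ differ by at most $k$. The datasets $(\mathbf x^{(l)},\mathbf y)$ have labels in $[-1,1]$ and are independent of $\omega$. By Lemma 3.4, inequality (6) at $q_j$ holds for all consecutive pairs except with probability $12\delta\,\mathbb EN\le12\lambda$. Summing these inequalities and using (10) and (12), we find that
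$$\lambda^{-1/2}\le\tfrac52a+10W$$
with probability at least $\frac12$. As $a\le1$ and $\lambda\le1/100$, this gives $\mathbb EW\ge\lambda^{-1/2}/40$.

On the other hand, each $l$ belongs to $\mathcal I$ with probability at most $1/k\le\epsilon$. By (11) and the Cauchy–Schwarz inequality,
$$\mathbb EW\le\epsilon\,\mathbb E\big[(N+1)s_j(\mathbf x^{(J)})\big]\le\epsilon\sqrt{\mathbb E(N+1)^2}\,\sqrt{V_j}\le3m\lambda\sqrt{V_j},$$
where we used $n\lambda\ge1$. The two bounds on $\mathbb EW$ prove the claim. □

**Proof of Theorem 1.** It suffices to prove each term separately and to use the dimension belonging to the larger one.

For the privacy term take $\lambda=m^{-2/(2r+\gamma)}$. Since $\gamma>1$, we have $\lambda\to0$ and $m\lambda a\to\infty$. If (9) fails, then $\mathcal R\gtrsim\lambda^{2r}$, as required. Assume that (9) holds.

For oblivious noise take $d=1$. The point mass at $(x,y)=(q_1,0)$ is admissible, and $s_1$ depends only on $\omega$. Hence $\mathcal R\ge V_1$.

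For design-dependent noise let $d$ be the largest power of $4$ with $2d\le\lambda^{-\alpha}$. Applying (8) with zero labels and averaging over $\theta$ gives
$$\mathcal R\ge\frac\lambda6\sum_jV_j\gtrsim\lambda^{1-\alpha}\min_jV_j.$$
In all four classes, Propositions 4.1 and 4.2 now yield $\mathcal R\gtrsim\lambda^{-\gamma}m^{-2}=\lambda^{2r}$.

The first term follows from the usual non-private argument. Take $\lambda=n^{-1/(2r+\alpha)}$ and the largest permitted $d$, so that $d\ge\lambda^{-\alpha}/8$. Fix $\theta$ and put $a'=a/(10\sqrt d)$. Consider the $2^d$ linear functions with all $P_j=0$ and $Q_j=\pm a'$, with labels in $\{-1,1\}$. These distributions are admissible by Lemma 3.5. Changing one sign gives a Kullback–Leibler divergence between the samples of at most $3n\lambda a'^2\le\frac14$. Assouad's lemma [18, Chapter 2] and (7) give $\mathcal R\gtrsim\lambda da'^2\asymp\lambda^{2r}$. □

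### 4.2 Convergence and privacy of the matching mechanisms

Here $\lambda$, $M$, $B$ and $\sigma$ are as in Theorem 2. We have $\lambda\ge1/n$, and each of $1/\lambda$, $M\lambda$ and $m\lambda$ is at least a positive power of $n$. For $m\lambda$ this uses $2r+\gamma>2$. Applying Lemma 3.1 to the features, and then to the inputs given the features, we obtain $\mathbb P(G^c)\le n^{-3}$.

On $G_1$ we have $\mathcal N_M(\lambda)\le2\operatorname{Tr}(L_M(L+\lambda I)^{-1})$. Since $\mathbb EL_M=L$,
$$\mathbb E[\mathcal N_M(\lambda)\mathbf 1_{G_1}]\le2C_0\lambda^{-\alpha}.\tag{13}$$

**Proposition 4.3.** *On $G_1$ we have $\|u\|\le\sqrt2R$. Moreover, $\mathbb E[D\mathbf 1_{G_1}]\lesssim\lambda^{2r}$.*

*Proof.* On $G_1$,
$$\|u\|\le\|(L_M+\lambda I)^{-1/2}f_\rho\|_\rho\le\sqrt2\|(L+\lambda I)^{-1/2}f_\rho\|_\rho\le\sqrt2R.$$
Put $h=(L+\lambda I)^{-1}f_\rho$, so that $\lambda\|h\|_\rho\le R\lambda^r$. The resolvent identity gives
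$$f_\rho-S_Mu=\lambda h+\lambda(L_M+\lambda I)^{-1}(L-L_M)h.$$
Hence, on $G_1$,
$$D\le2R^2\lambda^{2r}+4\lambda\|(L+\lambda I)^{-1/2}(L-L_M)h\|_\rho^2.$$
Write $\psi_\nu=\psi(\cdot,\nu)$ and $F(\nu)=\|(L+\lambda I)^{-1/2}\psi_\nu\|_\rho^2$. Then $F\le1/\lambda$ and $\mathbb EF=\mathcal N(\lambda)$. By independence of the features, the last squared norm has expectation at most $M^{-1}\mathbb E[F(\nu)\langle\psi_\nu,h\rangle_\rho^2]$.

Split $h=h_++h_-$ according to the eigenvalues of $L$ that are above, or at most, $\lambda_1=\lambda^{1-\alpha}$. Assumption 2.1 gives $\|h_+\|_\rho^2\le R^2\lambda_1^{2r-2}$ and $\|L^{1/2}h_-\|_\rho^2\le R^2\lambda_1^{2r-1}$. Therefore
$$\mathbb E[F(\nu)\langle\psi_\nu,h\rangle_\rho^2]\le2\mathcal N(\lambda)\|h_+\|_\rho^2+2\lambda^{-1}\|L^{1/2}h_-\|_\rho^2\lesssim\lambda_1^{2r-1}/\lambda.$$
The condition on $M$ says exactly that $\lambda_1^{2r-1}/M\le\lambda^{2r}$. □

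**Proposition 4.4.** *For each estimator $\bar w$ in Theorem 2, $\mathbb E[\|H^{1/2}(\bar w-u)\|^2\mathbf 1_G]\lesssim\lambda^{2r}$.*

*Proof.* The ridge estimator and the mean iterate $v_T$ have the form $v=g(\hat C)\hat b$, with $g(s)=(s+\lambda)^{-1}$ and $g(s)=\eta\sum_{t<T}(1-\eta s)^t$ respectively. In both cases, for $s\in[0,1]$,
$$(s+\lambda)|g(s)|\le2,\qquad(s+\lambda)|1-sg(s)|\le2\lambda.$$
Put $z=\hat b-\hat Cu-\lambda u$. Then $v-u=g(\hat C)(z+\lambda u)-(I-\hat Cg(\hat C))u$, so
$$\|H^{1/2}(v-u)\|\le2\|H^{-1/2}z\|+4\lambda\|H^{-1/2}u\|.$$
On $G$ we may replace $H$ on the right by $C_M+\lambda I$, at the cost of a factor $\sqrt2$.

The identity $\lambda u=S_M^*(f_\rho-S_Mu)$ gives $\lambda\|(C_M+\lambda I)^{-1/2}u\|\le\sqrt D$. It also shows that, given the features, $z$ is the centered average of the independent vectors $(y_i-\langle u,\phi(x_i)\rangle)\phi(x_i)$. Thus
$$\mathbb E\big[\|(C_M+\lambda I)^{-1/2}z\|^2\,\big|\,\nu_1,\dots,\nu_M\big]\le\frac{\mathcal N_M(\lambda)+D/\lambda}{n}.$$
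The claim for $v$ follows from (13), Proposition 4.3 and $\lambda^{-\alpha}/n\le\lambda^{2r}$.

For $B=\sqrt2R$, the vector $v_B$ is the projection of the ridge estimator onto $\{\|w\|\le B\}$ in the norm $\|H^{1/2}\cdot\|$. On $G_1$ this ball contains $u$, so the projection does not increase the distance to $u$.

It remains to compare $w_T$ with $v_T$. Fix the data and the features, and let $e_*=\max_{t\le T}\mathbb E\|H^{1/2}(w_t-v_t)\|^2$. We have
$$w_{t+1}-v_{t+1}=(I-\eta\hat C)(w_t-v_t)+\eta z_t,$$
where the $z_t$ are martingale differences. The moment $\mathbb E\|z_t\|^2$ is at most the expected empirical squared error of $w_t$. This equals the empirical error of $v_t$ plus $\mathbb E\|\hat C^{1/2}(w_t-v_t)\|^2$. Gradient descent does not increase the empirical error, so $\mathbb E\|z_t\|^2\le1+e_*$.

Using $x(1-x)^{2t}\le1/(2t+1)$ on $[0,1]$ and $\eta\lambda T=1$, we obtain
$$e_*\le\eta^2(1+e_*)\sum_{t<T}\|H(I-\eta\hat C)^{2t}\|\le\eta(2+\log T)(1+e_*).$$
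Since $\eta\le1/n$, it follows that $e_*\lesssim n^{-1}\log n\lesssim\lambda^{2r}$. □

**Proof of Theorem 2.** We first bound the risk. In every case $\|\bar w\|^2\le B^2\lesssim n$, so $G^c$ contributes $O(n^{-2})$ to the first term of (4). By (5) and Propositions 4.3 and 4.4, that term is $O(\lambda^{2r})$.

For the second term, $\operatorname{Tr}(C_M\Lambda^{-1})\le1$ always. If $\Lambda=H/\lambda$, this trace is at most $2\lambda\mathcal N_M(\lambda)$ on $G$, so its expectation is $O(\lambda^{1-\alpha})$ by (13). Inserting $\sigma$ from (2), the second term is $O(\lambda^{-\gamma}m^{-2}\log n)=O(\lambda^{2r})$ in all four cases.

For privacy, fix the features and two neighboring datasets, and put $\Delta=4(1+B)/(n\lambda)$. Then $\sigma=6\Delta\sqrt{\log(8/\delta)}/\epsilon$. Adding the first-order optimality conditions for $v_B$ and $v_B'$ gives
$$\|H^{1/2}(v_B'-v_B)\|^2\le\big\langle(H-H')v_B'-(\hat b-\hat b'),\,v_B'-v_B\big\rangle\le\frac{2(1+B)}n\|v_B'-v_B\|.$$
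Hence $\|\Lambda^{1/2}(v_B-v_B')\|\le\Delta$ for both choices of $\Lambda$. Lemma 3.3 applies with $\theta=1/(n\lambda)$, because $m\lambda$ grows faster than $\log(8/\delta)$.

For Algorithm 1, the Chernoff bound shows that no index is drawn more than $2T/n$ times, except with probability $ne^{-1/(3\lambda)}\le\delta/2$. Outside this exceptional set of seeds, Lemma 3.2 gives $\|w_T-w_T'\|\le\Delta$, and Lemma 3.3 applies with $E=0$. Integrating over the seed proves that the pair $(\omega,\hat f)$ is $(\epsilon,\delta)$-DP. □

### 4.3 Analysis of Algorithm 1 for the Gaussian kernel

In this subsection we use the features of Example 2.2 and write $\tau=\eta T$.

**Proposition 4.5.** *Algorithm 1 satisfies $\mathcal R\gtrsim\sigma^2+\min\{1,\tau^{-2r}\}$. For any fixed $M_0$, the risk $\mathcal R$ is bounded below by a positive constant whenever $M\le M_0$.*

*Proof.* The point mass at $(0,0)$ gives risk $\sigma^2/2$.

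Next put mass $p=\min\{\frac12,\frac1{2\tau}\}$ at $(1,a)$ and the rest at $(0,0)$, where now $a=\min\{1,R/6\}p^{r-1/2}$. The least eigenvalue of $L$ is at least $\frac p2(1-e^{-1/2})\ge p/6$, so this distribution is admissible. Since $\|w_T\|\le\eta\sum_t|y_{i_t}|$, we have $\mathbb E\hat f(1)\le\tau pa\le a/2$. The risk is therefore at least $pa^2/4\asymp p^{2r}$.

For the last claim, take a marginal on $2M_0$ points that gives mass $1-p_0$ to one of them. All eigenvalues of $L$ but one are at most $p_0$, so (3) gives Assumption 2.2 for a small constant $p_0$. The Gaussian kernel is strictly positive definite, so $L$ is invertible. Hence there are $2M_0$ orthogonal admissible regression functions of the same constant norm $a_0>0$. Their average squared distance from any subspace of dimension at most $M_0$ is at least $a_0^2/2$. The predictor lies in such a subspace, chosen independently of the data. □

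**Proposition 4.6.** *There are absolute constants $M_0$, $\tau_0$ and $c>0$ with the following property. Let $M>M_0$, $\tau\ge\tau_0$, $1\le k\le n/2$ and $p=k/n$. There are datasets $\mathcal S,\mathcal S'$ that differ in $k$ entries, and an event $\Gamma$ for the features with $\mathbb P(\Gamma)\ge\frac12$. On $\Gamma$ there is a unit vector $e\in\operatorname{span}\phi(\mathcal X)$, depending only on the features, such that $W=\langle e,w_T\rangle$ vanishes on $\mathcal S$, while on $\mathcal S'$*
$$\mathbb P\big(|W|\ge c\min\{1,p\tau^{3/2}\}\,\big|\,\nu_1,\dots,\nu_M\big)\ge c\min\{1,Tp\}.\tag{14}$$

*Proof.* Put $h=\tau^{-1/2}$. The Gram matrix of $\phi(0)$, $(\phi(h)-\phi(0))/h$ and $\phi(1)$ is an average of $M$ independent matrices with entries bounded by $(1+|\xi|)^2$. As $h\to0$, its mean tends to the positive definite matrix
$$\frac12\begin{pmatrix}1&0&\varrho\\0&1&\varrho\\\varrho&\varrho&1\end{pmatrix},\qquad\varrho=\exp(-1/2).$$
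Let $\Gamma$ be the event that the Gram matrix lies in a sufficiently small fixed neighborhood of this limit. By Chebyshev's inequality, $\mathbb P(\Gamma)\ge\frac12$ when $M_0$ and $\tau_0$ are large.

On $\Gamma$, apply Gram–Schmidt to $\phi(0),\phi(h),\phi(1)$, and call the second and third unit vectors $e_0$ and $e$. By continuity,
$$\|\phi(0)\|\asymp1,\qquad c_h:=\langle e_0,\phi(h)\rangle\asymp h,\qquad\langle e_0,\phi(1)\rangle\asymp1,\qquad\zeta:=\langle e,\phi(1)\rangle\asymp1.$$
Fix such features. Primes refer to $\mathcal S'$, and $c_1>0$ is a small absolute constant chosen in the first case.

*Case 1: $p\tau\le c_1$.* Let $\mathcal S$ consist of $\lfloor n/2\rfloor$ copies of $(h,1)$, the other entries being $(0,0)$. Obtain $\mathcal S'$ by replacing $k$ copies of $(0,0)$ by $(1,0)$. On $\mathcal S$ the iterates stay in the plane spanned by $\phi(0)$ and $\phi(h)$, so $W=0$.

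On this plane $\hat C$ has trace of order $1$ and determinant of order $c_h^2$. Its eigenvalues are therefore $\ell_1\asymp1$ and $\ell_2\asymp1/\tau$. Since $\|\hat Ce_0\|\le c_h$, the component of $e_0$ along the top eigenvector is $O(c_h)$. The vector $e_0/c_h$ fits $\mathcal S$ exactly, so
$$v_t=\big(I-(I-\eta\hat C)^t\big)e_0/c_h=\big(1-(1-\eta\ell_2)^t\big)e_0/c_h+O(1).$$
The scalar factor in the last expression is nonnegative, and it is bounded below for $t\ge T/2$. For large $\tau_0$ this gives
$$\eta\sum_{t<T}\langle v_t,\phi(1)\rangle\gtrsim\tau^{3/2}.$$

We have $\hat b'=\hat b$, $\|\hat C-\hat C'\|\le p$ and $\|v_t\|\le\sqrt\tau$. The recursion in Lemma 3.2 then gives $\|v_t'-v_t\|\le p\tau^{3/2}\le c_1\sqrt\tau$. On $\mathcal S'$, only the $k$ new entries move the iterate along $e$. Hence, for small $c_1$,
$$|\mathbb EW|=p\zeta\,\Big|\eta\sum_{t<T}\langle v_t',\phi(1)\rangle\Big|\gtrsim p\tau^{3/2}.\tag{15}$$
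Also $|W|\le\eta\sqrt\tau\,N$, where $N\sim\mathrm{Bin}(T,p)$ counts the draws of these entries. Thus $\mathbb EW^2\le p^2\tau^3(1+1/(Tp))$, and the Paley–Zygmund inequality gives (14).

*Case 2: $p\tau>c_1$.* Let all entries of $\mathcal S$ be $(0,0)$, so that $w_T=0$. Obtain $\mathcal S'$ by replacing $k$ entries by $(1,1)$. The vector $e/\zeta$ fits $\mathcal S'$ exactly, and no step increases the distance to it. So $|W|\le2/\zeta$.

For $s\in[0,1]$ we have $1-(1-\eta s)^T\ge\tau s/(1+\tau s)$. The right side is operator monotone, and $\hat C'\succeq p\,\phi(1)\phi(1)^\top$. Therefore
$$\mathbb EW=\zeta^{-1}\big\langle e,(I-(I-\eta\hat C')^T)e\big\rangle\ge\frac{\zeta p\tau}{1+p\tau}\gtrsim1.$$
As $W$ is bounded, (14) follows. □

Taking $k=1$ in (15) shows that the order $(\eta T)^{3/2}/n$, which the sensitivity analysis of [19] gives for many passes, cannot be improved for these features when $M>M_0$ and $\tau_0\le\eta T\le c_1n$.

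**Proof of Theorem 3.** For the lower bound, put $\tau_*=(m^2/\log n)^{1/(2r+3)}\ge n^{\beta/3}$. By Proposition 4.5 we may assume $M>M_0$ and $\tau\ge\tau_*$, and it suffices to prove $\sigma^2\gtrsim\tau_*^{-2r}$.

Apply Proposition 4.6 with $k=\lfloor\beta\log n/(4\epsilon)\rfloor$. Then $p\asymp(\log n)/m$, $e^{k\epsilon}\le n^{\beta/4}$ and $k\delta\le p$. Both $T$ and $1/p$ are at least $n^{\beta/3}$, so $\min\{1,Tp\}\ge pn^{\beta/3}$.

Let $w$ be the noisy weight vector and $z_0=c\min\{1,p\tau^{3/2}\}$. Because $e\in\operatorname{span}\phi(\mathcal X)$, the event $\Gamma\cap\{|\langle e,w\rangle|\ge z_0\}$ is determined by the features and $\hat f$. Under $\mathcal S$ its probability is at most $2\exp(-z_0^2/(2\sigma^2))$, interpreted as $0$ if $\sigma=0$. Under $\mathcal S'$ its probability is at least $\frac c4pn^{\beta/3}$, by (14) and the symmetry of the noise. By (1),
$$\tfrac c4\,pn^{\beta/3}\le n^{\beta/4}\big(2\exp(-z_0^2/(2\sigma^2))+p\big).$$
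For large $n$ this forces $2\exp(-z_0^2/(2\sigma^2))\ge p\ge1/n$. Hence
$$\sigma^2\gtrsim\frac{z_0^2}{\log n}\gtrsim\min\Big\{\frac1{\log n},\frac{\tau_*^3\log n}{m^2}\Big\}=\tau_*^{-2r}.$$

For the upper bound, write $K_x=K(x,\cdot)$ and note that $\|K_x-K_{x'}\|_K\le|x-x'|$. So every $K_x$ is within $1/l$ of the span of $l$ kernel sections at equally spaced points. For any marginal, the eigenvalues of $L$ after the first $l$ therefore sum to at most $l^{-2}$, and $\mathcal N(t)\le l+1/(l^2t)$. Taking $l=\lceil t^{-1/3}\rceil$ for $t\le1$, and using $\mathcal N(t)\le1/t$ otherwise, gives $\mathcal N(t)\le3t^{-1/3}$.

Theorem 2 thus applies to Algorithm 1 with $(\alpha,C_0)$ replaced by $(\frac13,3)$. Since $r+\frac13<\frac32$ and $\epsilon\le1$, its second term dominates and is of order $\tau_*^{-2r}$. Hiding the indices preserves privacy, and the proof is complete. □
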